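# CERTIFIABLY ROBUST GENERATION WITH DIMENSION-FREE SMOOTHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Lipschitz bound certifies a classifier, but a language model samples one of exponentially many answers. Gaussian smoothing certifies any such model by adding noise of energy $\sigma^2Nd$ to a prompt of $N$ tokens in $\mathbb R^d$. We show that the dimension can be removed when the noise may depend on the model. For every continuous model with $M$ possible outputs on a closed set of prompts, noise of energy $\sigma^2\log M$ gives the same bound on symmetrized KL divergence as Gaussian noise. This bound certifies at least half the Gaussian radius for an event of the same probability. The constant 1 in the energy is optimal. On a finitely supported data distribution, the noise can preserve the distribution exactly, and its mean energy is at most $\sigma^2$ times the mutual information between prompt and output. As a consequence, one can sample robustly from $M$ arbitrary 1-Lipschitz scores with regret $2\sigma\sqrt{\log M}$, whereas rules that see only the scores need order $\sigma\log M$. These are existence results, and we give no algorithm that is efficient in the sequence length.

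## 1 INTRODUCTION

The One-Lipschitz Self-Attention (OLSA) Transformer (Anonymous) is designed to certify a text classifier against all perturbations of its word embeddings that are small in Frobenius norm. That work pays for its certificate with some accuracy, and it names certifiably robust language models as the goal ahead. This raises a basic question: *how much must a generative model be changed before its output distribution is Lipschitz in the prompt?*

Two answers are available. Randomized smoothing (Cohen et al., 2019) certifies a radius of order $\sigma$ by answering a different prompt, at distance about $\sigma\sqrt{Nd}$. The exponential mechanism (McSherry and Talwar, 2007) avoids the dimension but loses $\sigma\log M$, where $M$ is the number of outputs. This is harmless for a classifier. For answers of $T$ tokens from a vocabulary of size $V$, it becomes $\sigma T\log V$.

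In this work, we show that the worst-case answer is $\sigma\sqrt{\log M}$. The number of input coordinates in the Gaussian bound can be replaced by the entropy of the output. For example, take $N=512$, $d=256$, $T=100$ and $V=30{,}000$. The Gaussian bound, the exponential-mechanism bound and ours are about $362\sigma$, $1031\sigma$ and $32\sigma$.

The proof treats the choice of noise as a convex program. Any proposed obstruction defines a reversible random walk on the prompts. Euclidean geometry forces this walk to move slowly, while the sensitivity of the model along the walk equals the rate at which information about the output is lost. There are only $\log M$ nats to lose.

**Technical contributions.**

- We prove the dimension-free smoothing theorem, together with a version that preserves a finitely supported data distribution (Theorem 4.1). Its constant is optimal (Theorem 5.1).
- We determine the worst-case regret of robust decoding from 1-Lipschitz scores, which is $\Theta(\sigma\sqrt{\log M})$ (Corollary 4.3 and Theorem 5.2).
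- We show that on finite data an equilibrium of consistency training attains the energy bound within a factor 2. On compact sets, an exponentially wide decoder with a layerwise certificate approximates the smoothed model (Propositions 4.2 and 4.4).

## 2 RELATED WORK

**Lipschitz Models and Smoothing** GroupSort networks (Anil et al., 2019) and OLSA obtain certificates by constraining each layer. Goujon (2026) and Murari et al. (2026) prove that layerwise constrained networks approximate all Euclidean 1-Lipschitz maps, and Furuya et al. (2026) treat in-context Transformers. These results start from a target that is already Lipschitz. We bound the distance from a general model to such a target. Smoothing with a fixed noise distribution faces dimension-dependent barriers (Blum et al., 2020; Yang et al., 2020), as does Gaussian noise with input-dependent variance (Súkeník et al., 2022). Those barriers concern certificates that hold for all base models at once.

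**Robust Selection** Epasto et al. (2020) show that a loss of order $\log M$ is unavoidable for soft-max rules that are Lipschitz from $\ell_\infty$ to $\ell_1$. Leeman and Manurangsi (2025) nearly attain that order using Gaussian queries. We go below it by using the geometry of the prompts. Our guarantee bounds KL divergence and is weaker than differential privacy.

**Metric Geometry** The closest earlier argument is the extension theorem of Ball (1992), developed by Mendel and Naor (2013). We take from it the duality between Lipschitz constraints and reversible Markov chains. Ball's theorem already produces a factor $\sqrt{\log M}$ for extending maps from Hilbert space into $\ell_1^M$. Bounding transport by entropy dissipation along a heat flow is the method of Otto and Villani (2000). Our lower bounds use homology covers, as in Arzhantseva et al. (2012). To our knowledge, the smoothing theorem, its sharp constant and the decoding bound are new.

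## 3 BACKGROUND

### 3.1 Lipschitz Generators and Certified Robustness

Prompts lie in a set $\mathcal X\subseteq\mathbb R^{N\times d}$ with Frobenius norm $\|\cdot\|$. A *model* $P$ assigns to each prompt $x$ a distribution $P_x$ on a set of $M\ge2$ outputs. For a distribution $\pi$ on prompts, $I_\pi(P)\le\log M$ is the mutual information between $x\sim\pi$ and $y\sim P_x$. Logarithms are natural, and $\Phi$ is the standard normal distribution function.

We compare distributions by the symmetrized KL divergence

$$J(p,q)=\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\sum_y (p_y-q_y)\log\frac{p_y}{q_y}.$$

It is jointly convex and lower semicontinuous, and post-processing does not increase it. It dominates both $4\,\mathrm{TV}(p,q)^2$ and $4\|\sqrt p-\sqrt q\|_2^2$.

**Definition 3.1.** A model $Q$ is *$\sigma$-stable* if $J(Q_x,Q_{x'})\le\|x-x'\|^2/\sigma^2$ for all prompts $x,x'$.

The Gaussians $\mathcal N(x,\sigma^2I)$ satisfy this with equality, so Gaussian smoothing is $\sigma$-stable. As with other divergence bounds (Dvijotham et al., 2020), stability gives a certificate for any set $E$ of outputs, such as the correct or the safe answers.

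**Proposition 3.2.** *Let $Q$ be $\sigma$-stable and $p=Q_x(E)\in(\frac12,1)$. Then $Q_{x'}(E)>\frac12$ whenever*

$$\|x-x'\|<r:=\sigma\sqrt{\left(p-\tfrac12\right)\log\tfrac{p}{1-p}}.$$

*Moreover, $r$ is at least half the Gaussian radius $\sigma\Phi^{-1}(p)$.*

*Proof.* If $Q_{x'}(E)\le\frac12$, post-processing gives $J(Q_x,Q_{x'})\ge J(\mathrm{Ber}(p),\mathrm{Ber}(\frac12))=r^2/\sigma^2$. Now let $u=\Phi^{-1}(p)$. The square $[-u,u]^2$ contains the disk of radius $u$, so $(2p-1)^2\ge1-e^{-u^2/2}$. Hence

$$r^2/\sigma^2\ge\mathrm{KL}(\mathrm{Ber}(\tfrac12)\|\mathrm{Ber}(p))=-\tfrac12\log(4p(1-p))\ge u^2/4.\qquad\square$$

### 3.2 Markov Type

A metric space with distance $\rho$ has *Markov type 2 with constant $\kappa$* if every stationary reversible Markov chain $(Z_j)$ on a finite subset satisfies

$$\mathbb E\,\rho(Z_j,Z_0)^2\le\kappa^2 j\;\mathbb E\,\rho(Z_1,Z_0)^2\qquad(j\ge1).$$

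Euclidean spaces have $\kappa=1$ (Ball, 1992). For $2\le p<\infty$, the space $L_p$ has $\kappa\le4\sqrt{p-1}$ (Naor et al., 2006).

## 4 DIMENSION-FREE SMOOTHING

### 4.1 The Smoothing Theorem

A *kernel* $K$ replaces a prompt $x$ by a random prompt $\tilde x\sim K_x$ in the domain of $P$. The smoothed model and the *energy* of the noise are

$$(KP)_x=\mathbb E_{\tilde x\sim K_x}P_{\tilde x},\qquad D_K(x)=\mathbb E_{\tilde x\sim K_x}\|\tilde x-x\|^2 .$$

The kernel is *$\pi$-reversible* if $\pi(x)K_x(x')=\pi(x')K_{x'}(x)$ for all $x,x'$. In that case $x\sim\pi$ implies $\tilde x\sim\pi$.

**Theorem 4.1** (Dimension-free smoothing)**.** *Let $\sigma>0$.*

*(a) Let $P$ be a continuous model on a closed set $\mathcal X$. There is a kernel on $\mathcal X$ such that $KP$ is $\sigma$-stable and*

$$D_K(x)\le\sigma^2\log M\qquad\text{for every }x\in\mathcal X .$$

*(b) Let $\pi$ have finite support $S$, and let $P$ be any model on $S$. There is a $\pi$-reversible kernel from $\mathbb R^{N\times d}$ to $S$ such that $KP$ is $\sigma$-stable on all of $\mathbb R^{N\times d}$ and*

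$$\mathbb E_{x\sim\pi}D_K(x)\le\sigma^2 I_\pi(P).$$

*(c) If stability and energy are measured in another norm, of Markov type 2 with constant $\kappa$, both statements hold with the energy bounds multiplied by $\kappa^2$.*

To prove the theorem, we place weights on the stability and energy constraints and read them as the conductances and stationary law of a random walk. We then show that stopping the walk at a suitable time meets the weighted constraint. Appendix A gives the details.

**Remark.** (1) Part (a) covers every model on a finite set of prompts, including hard classifiers. (2) In part (b), the base model only sees prompts from the support of the data distribution, and the overall distribution of outputs is unchanged. The certificate still holds against every perturbation of the embeddings. (3) For $\ell_p$ attacks with $2\le p<\infty$, part (c) costs a factor $16(p-1)$. Taking $p\approx\log(Nd)$ gives a factor $O(\log(Nd))$ for $\ell_\infty$.

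### 4.2 Smoothing by Consistency Training

The kernel need not be constructed explicitly. Let $\mathcal X$ be finite, and give the student $Q$ a free vector of logits at each prompt. Train it with cross-entropy against $P_x$ with weight $\pi(x)$. Add cross-entropy against the frozen prediction $Q_{x'}$ with symmetric weight $a(x,x')\ge0$, as in virtual adversarial training (Miyato et al., 2019). The gradient vanishes exactly when

$$\pi(x)(Q_x-P_x)+\sum_{x'}a(x,x')(Q_x-Q_{x'})=0\qquad\text{for all }x.\tag{1}$$

This is a label propagation equation (Zhou et al., 2003).

**Proposition 4.2.** *Let $\mathcal X$ be finite, and let $\pi$ and all $P_x$ be strictly positive. Suppose that $(a,Q)$ satisfies (1), and that $a(x,x')>0$ only if $J(Q_x,Q_{x'})\ge\|x-x'\|^2/\sigma^2$. Then $Q=KP$ for a $\pi$-reversible kernel with $\mathbb E_\pi D_K\le2\sigma^2I_\pi(P)$. Moreover, such a pair exists with $Q$ $\sigma$-stable on $\mathcal X$.*

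The proof is in Appendix B.

### 4.3 Robust Decoding

Suppose each answer $y$ has a score $f_y(x)$ that is 1-Lipschitz in the prompt, for example from a 1-Lipschitz Transformer used as a reward model. The *regret* of $Q$ at $x$ is $\max_yf_y(x)-\mathbb E_{y\sim Q_x}f_y(x)$.

**Corollary 4.3.** *For any 1-Lipschitz scores $f_1,\dots,f_M$ on any $\mathcal X\subseteq\mathbb R^{N\times d}$, there is a $\sigma$-stable model with regret at most $2\sigma\sqrt{\log M}$ at every prompt.*

*Proof.* First let $\mathcal X$ be finite, and let $P$ return a best answer. An answer that is best at $\tilde x$ has regret at most $2\|x-\tilde x\|$ at $x$. Theorem 4.1(a) and Jensen's inequality give the bound. In general, the constraints are closed conditions on a product of simplices, and any finitely many can be satisfied. Tychonoff's theorem finishes the proof. $\square$

**Comparison with softmax decoding** Softmax at temperature $\sigma$ is $\sigma$-stable and has regret at most $\sigma T\log V$. Suppose the scorer is 1-Lipschitz in all its tokens and word embeddings have norm $c$, as in the OLSA setting. Then the scores of any two answers differ by at most $2c\sqrt T$. The softmax bound is informative only for $\sigma<2c/(\sqrt T\log V)$. Our bound is informative for $\sigma<c/\sqrt{\log V}$, at every output length.

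### 4.4 Overall Lipschitz Decoder

A stable model can be approximated by a decoder whose Lipschitz bound is checked layer by layer. We use sampling by squared norms, as in Born machines (Han et al., 2018).

The decoder has an $L$-Lipschitz encoder $x\mapsto h_0(x)$ into a Euclidean unit ball. It also has a positively homogeneous, 1-Lipschitz cell $h\mapsto(B_1h,\dots,B_Vh)$, such as a bias-free GroupSort network with orthogonal weights. It starts with probability $\|h_0\|^2$, in the state $h_0/\|h_0\|$. From a state $h$, it emits token $v$ with probability $\|B_vh\|^2$ and moves to $B_vh/\|B_vh\|$. It abstains with any remaining probability. Let $R_x(y)$ be the probability of the length-$T$ answer $y$.

**Proposition 4.4.** *For every $T$, we have $\|\sqrt{R_x}-\sqrt{R_{x'}}\|_2\le L\|x-x'\|$. In particular, $\sqrt{R_x(E)}$ is $L$-Lipschitz for every set $E$ of answers.*

*Conversely, let $Q$ be a $\sigma$-stable model of length-$T$ answers on a compact set, and let $\varepsilon>0$. Some such decoder has $L=1/(2\sigma)$ and $\|\sqrt{R_x}-\sqrt{Q_x}\|_2\le\varepsilon$ on that set. Its state has dimension $V^T$, and its encoder is a spectrally constrained GroupSort network followed by scaling and projection onto the ball.*

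The proof is in Appendix C.

## 5 EVALUATION

We evaluate the results by proving lower bounds. Table 1 compares them with the baselines.

Table 1: Worst-case guarantees for $\sigma$-stable models. The energy of the exponential mechanism refers to a deterministic base model, scored by the distances to its decision regions.

| Approach | Noise energy | Decoding regret |
|---|---|---|
| Gaussian smoothing | $\sigma^2Nd$ | $2\sigma\sqrt{Nd}$ |
| Exponential mechanism | $O(\sigma^2\log^2M)$ | $\sigma\log M$ |
| **This work** | $\sigma^2\log M$ | $2\sigma\sqrt{\log M}$ |
| Lower bound (unrestricted dimension) | $(1-o(1))\,\sigma^2\log M$ | $\Omega(\sigma\sqrt{\log M})$ |

### 5.1 Optimality

Mean energies in this subsection refer to the uniform distribution on $\mathcal X$, and $c>0$ denotes an absolute constant.

**Theorem 5.1** (The constant is optimal)**.** *For all $\varepsilon,\sigma>0$, there are a finite set $\mathcal X$ and a deterministic model $P$ on it such that every kernel with $KP$ $\sigma$-stable has mean energy at least $(1-\varepsilon)\sigma^2\log M$.*

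A much weaker notion of robustness does not improve the order. Call $Q$ *weakly $\sigma$-stable* if $\mathrm{TV}(Q_x,Q_{x'})\le\frac12$ whenever $\|x-x'\|\le\sigma$. Every $\sigma$-stable model has this property.

**Theorem 5.2.** *For infinitely many $M$ and every $\sigma>0$, the following hold.*

*(a) For some deterministic model $P$ on a finite set, every kernel with $KP$ weakly $\sigma$-stable has mean energy at least $c\sigma^2\log M$.*

*(b) For some 1-Lipschitz scores, every weakly $\sigma$-stable model has regret at least $c\sigma\sqrt{\log M}$ at some prompt.*

*(c) Suppose a rule depends only on the score vector and is weakly $\sigma$-stable for all 1-Lipschitz scores. Then it has regret at least $c\sigma\log M$ on some score vector.*

Gaussian smoothing also protects very rare events. That part of its guarantee cannot be obtained with logarithmic energy.

**Proposition 5.3.** *For every even $M\ge4$ and $\sigma>0$, there is a model $P$ on a finite set with the following property. If $Q=KP$ satisfies $Q_x(E)\le\Phi(\Phi^{-1}(Q_{x'}(E))+\|x-x'\|/\sigma)$ for all $E,x,x'$, then $K$ has mean energy at least $c\sigma^2M/\log M$.*

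Appendix D proves these three results.

### 5.2 Random Partitions

The method also applies to a standard problem in metric geometry (Lee and Naor, 2005).

**Corollary 5.4.** *Let $(\mathcal X,\rho)$ have $n\ge2$ points and Markov type 2 with constant $\kappa$. For every $\Delta>0$, there is a random partition into sets of diameter at most $\Delta$ that separates any $x,x'$ with probability at most $(11\kappa\sqrt{\log n}+3)\,\rho(x,x')/\Delta$.*

For subsets of $L_p$ with $p\ge2$, the factor is $O(\sqrt{p\log n})$. The best earlier bounds of order $\sqrt{\log n}$ that we know of are $O(p^4\sqrt{\log n})$ (Krauthgamer et al., 2025) and $O(p^2\sqrt{\log n})$ (Naor and Ren, 2025). The proof is in Appendix E.

## 6 CONCLUSION

For the models considered here, the worst-case noise energy needed for $\sigma$-stability is $\sigma^2\log M$, regardless of the prompt length and embedding dimension. This gives a quadratic improvement over softmax in robust decoding. Two questions remain open. The first is whether natural models admit such kernels with efficient sampling. The second is whether regret $O(\sigma\sqrt{\log M})$ is compatible with the Gaussian guarantee for all events, which Proposition 5.3 does not rule out.

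## REFERENCES

C. Anil, J. Lucas, and R. Grosse. Sorting out Lipschitz function approximation. *ICML*, 2019.

Anonymous. Certifiably robust Transformers with 1-Lipschitz self-attention. Manuscript under double-blind review.

G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 22, 2012.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2, 1992.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 21, 2020.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

K. Dvijotham et al. A framework for robustness certification of smoothed classifiers using f-divergences. *ICLR*, 2020.

A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.

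T. Furuya, D. Murari, and C.-B. Schönlieb. Approximation theory for Lipschitz continuous Transformers. arXiv:2602.15503, 2026.

A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

Z.-Y. Han, J. Wang, H. Fan, L. Wang, and P. Zhang. Unsupervised generative modeling using matrix product states. *Phys. Rev. X*, 8, 2018.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49, 2002.

R. Krauthgamer, N. Petruschka, and S. Sapir. The power of recursive embeddings for $\ell_p$ metrics. *FOCS*, 2025.

J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.*, 160, 2005.

E. Leeman and P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871, 2025.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

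F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Anal. Geom. Metr. Spaces*, 1, 2013.

T. Miyato, S. Maeda, M. Koyama, and S. Ishii. Virtual adversarial training. *IEEE TPAMI*, 41, 2019.

D. Murari, T. Furuya, and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 134, 2006.

A. Naor and K. Ren. Euclidean embedding, randomized clustering, and Lipschitz extension for finite and doubling subsets of $L_p$ when $p>2$. Preprint, 2025.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173, 2000.

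P. Súkeník, A. Kuvshinov, and S. Günnemann. Intriguing properties of input-dependent randomized smoothing. *ICML*, 2022.

G. Yang et al. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

D. Zhou, O. Bousquet, T. Lal, J. Weston, and B. Schölkopf. Learning with local and global consistency. *NeurIPS*, 2003.

## A PROOF OF THEOREM 4.1

We first treat finite metric spaces, with $\rho$ in place of the norm.

**Lemma A.1.** *Let $P$ be a model on a finite metric space of Markov type 2 with constant $\kappa$.*

*(i) Some kernel has $KP$ $\sigma$-stable and $D_K(x)\le\kappa^2\sigma^2\log M$ for all $x$.*

*(ii) For every $\pi$, some $\pi$-reversible kernel has $KP$ $\sigma$-stable and $\mathbb E_\pi D_K\le\kappa^2\sigma^2I_\pi(P)$.*

*Proof.* Assume there are at least two points, and discard outputs that have probability zero at every prompt. Sums over pairs are over unordered pairs of distinct points. For a strictly positive $\pi$ and symmetric weights $a\ge0$, define

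$$(\mathcal Lf)(x)=\frac1{\pi(x)}\sum_{x'}a(x,x')\big(f(x')-f(x)\big),\qquad K^t=e^{t\mathcal L}.$$

Each $K^t$ is a $\pi$-reversible kernel, and

$$-\langle\mathcal Lf,g\rangle_\pi=\sum_{\{x,x'\}}a(x,x')\big(f(x)-f(x')\big)\big(g(x)-g(x')\big).\tag{2}$$

Write

$$W=\sum_{\{x,x'\}}a(x,x')\rho(x,x')^2,\qquad \mathcal J(K)=\sum_{\{x,x'\}}a(x,x')\,J\big((KP)_x,(KP)_{x'}\big).$$

**Step 1** $\ \mathbb E_\pi D_{K^t}\le2\kappa^2tW$.

For large $\lambda$, the matrix $A=\mathrm{Id}+\mathcal L/\lambda$ is a $\pi$-reversible kernel with mean energy $2W/\lambda$. By Markov type, $A^j$ has mean energy at most $2\kappa^2jW/\lambda$. The claim follows because $K^t=\mathbb E A^j$ when $j$ is Poisson with mean $\lambda t$.

For Steps 2 and 3, assume that all weights are positive and $W=1$. Then $K^t$ has positive entries for $t>0$.

**Step 2** $\ \int_0^\infty\mathcal J(K^t)\,dt\le I_\pi(P)$.

Let $u_y(x)=(K^tP)_x(y)$. Then $\partial_tu_y=\mathcal Lu_y$, and the $\pi$-mean $\bar u_y$ does not depend on $t$. We have

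$$I_\pi(K^tP)=\sum_y\langle u_y,\log u_y\rangle_\pi-\sum_y\bar u_y\log\bar u_y .$$

By (2), its derivative for $t>0$ is $\sum_y\langle\mathcal Lu_y,1+\log u_y\rangle_\pi=-\mathcal J(K^t)$. The mutual information is nonnegative and continuous at $t=0$, so integration gives the claim.

**Step 3** Let $H>0$ satisfy $H\ge I_\pi(P)$. For every $\alpha\in(0,1)$, some $t>0$ satisfies

$$\alpha\sigma^2\mathcal J(K^t)+(1-\alpha)\frac{\mathbb E_\pi D_{K^t}}{\kappa^2\sigma^2H}\le1.\tag{3}$$

Suppose not, and put $\tau=\sigma^2H/(2(1-\alpha))$. By Step 1, the second term is at most $t/\tau$. Hence $\mathcal J(K^t)>(1-t/\tau)/(\alpha\sigma^2)$ for every $t>0$, and

$$\int_0^\tau\mathcal J(K^t)\,dt>\frac{\tau}{2\alpha\sigma^2}=\frac{H}{4\alpha(1-\alpha)}\ge H.$$

This contradicts Step 2.

**Step 4** All the constraints can be met together.

For (i), set $H=\log M$. On the convex set of kernels with positive entries, consider the finite, nonnegative, convex functions

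$$g_{xx'}(K)=\frac{\sigma^2J((KP)_x,(KP)_{x'})}{\rho(x,x')^2},\qquad g_x(K)=\frac{D_K(x)}{\kappa^2\sigma^2H}.$$

The set $U$ of vectors that dominate $g(K)$ coordinatewise for some such $K$ is convex and upward closed.

Suppose the all-ones vector is not in $\overline U$. Strict separation gives a probability vector $w$ with $\inf_K\langle w,g(K)\rangle>1$. Since $g\ge0$, this remains true after mixing $w$ with a little of the uniform vector, so we may assume $w>0$. Put

$$\alpha=\sum_{\{x,x'\}}w_{xx'},\qquad\pi(x)=\frac{w_x}{1-\alpha},\qquad a(x,x')=\frac{w_{xx'}}{\alpha\,\rho(x,x')^2}.$$

Then $W=1$, and $\langle w,g(K^t)\rangle$ is the left side of (3). This is a contradiction.

There is therefore a sequence of kernels along which every constraint function has limit superior at most 1. By lower semicontinuity, any limit point proves (i).

For (ii), first let $\pi$ be strictly positive and $H>I_\pi(P)$. Repeat the argument on the convex set of $\pi$-reversible kernels with positive entries, replacing the functions $g_x$ by their single $\pi$-average. Step 3 now applies with the given $\pi$. For general $\pi$, take strictly positive $\pi_j\to\pi$ and $H_j=I_{\pi_j}(P)+1/j$, and pass to a limit point of the kernels. $\square$

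*Proof of Theorem 4.1.* We work with a general $\kappa$, which includes part (c).

For (a), fix $x$. The Borel probability measures on the closed set $\mathcal X$ with second moment about $x$ at most $\kappa^2\sigma^2\log M$ form a weakly compact set. The map $K_x\mapsto(KP)_x$ is continuous on it, because $P$ is bounded and continuous. Each stability constraint is thus closed in the product of these sets over $x$. By Lemma A.1(i), any finitely many constraints can be satisfied. Tychonoff's theorem gives a kernel satisfying all of them.

For (b), fix $x_0\in S$ and a finite set $F\supseteq S$. Define $P_x=P_{x_0}$ for $x\in F\setminus S$, and apply Lemma A.1(ii) on $F$. By reversibility, $K_x$ is supported on $S$ when $x\in S$. In the other rows, move all mass on $F\setminus S$ to $x_0$. This leaves $KP$ unchanged. Thus a kernel into $S$ meets the reversibility and energy conditions and is stable on $F$. Compactness of the product of copies of the simplex on $S$, indexed by $\mathbb R^{N\times d}$, completes the proof. $\square$

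## B PROOF OF PROPOSITION 4.2

*Proof.* Equation (1) says $Q-\mathcal LQ=P$. Hence $Q=KP$, where

$$K=(\mathrm{Id}-\mathcal L)^{-1}=\int_0^\infty e^{-t}K^t\,dt .$$

This kernel is $\pi$-reversible, and Step 1 gives $\mathbb E_\pi D_K\le2W$. By (2) and Gibbs' inequality, with inner products also summed over outputs,

$$\mathcal J(K)=\langle P-Q,\log Q\rangle_\pi\le\langle P,\log P\rangle_\pi-\langle Q,\log Q\rangle_\pi=I_\pi(P)-I_\pi(Q)\le I_\pi(P).\tag{4}$$

The hypothesis on $a$ gives $W\le\sigma^2\mathcal J(K)$, which proves the energy bound.

For existence, choose $b>\sigma^2I_\pi(P)/\min_{x\ne x'}\|x-x'\|^2$. Let $Q^a$ solve (1). The map

$$a(x,x')\mapsto\mathrm{clip}_{[0,b]}\Big(a(x,x')+J(Q^a_x,Q^a_{x'})-\|x-x'\|^2/\sigma^2\Big)$$

is continuous on the box of weights in $[0,b]$, since $P$ is strictly positive. By Brouwer's theorem it has a fixed point. A weight equal to $b$ there would have $J\ge\|x-x'\|^2/\sigma^2$, contradicting (4), which holds for all weights. Hence every pair has $J\le\|x-x'\|^2/\sigma^2$, with equality whenever its weight is positive. $\square$

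## C PROOF OF PROPOSITION 4.4

*Proof.* Write $B_y=B_{y_T}\circ\dots\circ B_{y_1}$. By homogeneity, the conditional probabilities telescope to $R_x(y)=\|B_yh_0(x)\|^2$. Applying the Lipschitz bound of the cell $T$ times gives

$$\sum_y\|B_yh-B_yh'\|^2\le\|h-h'\|^2.$$

The reverse triangle inequality proves the first part.

For the converse, index the state coordinates by answers, and define the linear maps

$$B_ve_{y_1y_2\dots y_T}=\mathbf 1\{y_1=v\}\,e_{y_2\dots y_Ty_1}.$$

This cell is an isometry, and $\|B_yh\|=|h_y|$. By stability, $x\mapsto2\sigma\sqrt{Q_x}$ is 1-Lipschitz. GroupSort networks with weights of spectral norm at most 1 uniformly approximate every Euclidean 1-Lipschitz map on a compact set (Murari et al., 2026, Theorem 3.1 and Corollary 4.1). Approximate this map within $2\sigma\varepsilon$, divide by $2\sigma$, and project onto the unit ball. $\square$

## D PROOFS OF THE LOWER BOUNDS

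Scaling the embeddings and scores scales $\sigma$, so one value of $\sigma$ suffices in each statement.

**A family of prompts.** Let $G$ be a connected regular graph with $M$ vertices and a root $v_0$. Identify a set of edges with a binary sentence, with one position per edge. Let $\mathcal X_v$ consist of the edge sets whose boundary modulo 2 is $v_0+v$. These sets are distinct cosets of the cycle space, so they have equal size. Put $\mathcal X=\bigcup_v\mathcal X_v$, and let $P$ output $v$ on $\mathcal X_v$. We use two facts.

1. If $x\in\mathcal X_v$ and $x'\in\mathcal X_{v'}$, then $\|x-x'\|^2\ge\mathrm{dist}_G(v,v')$. Indeed, their symmetric difference contains a path from $v$ to $v'$.
2. If $v$ and $v'$ are adjacent, flipping the edge between them is a bijection from $\mathcal X_v$ to $\mathcal X_{v'}$ that moves each point by distance 1.

For a model $Q$, let $\bar Q_v$ be its average over $\mathcal X_v$. By fact 2 and convexity, a bound on $J$ or TV for prompts at distance 1 passes to $\bar Q_v,\bar Q_{v'}$ for adjacent vertices. If $Q=KP$, fact 1 shows that

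$$\text{mean energy of }K\ \ge\ \mathbb E\,\mathrm{dist}_G(v,y),\qquad v\text{ uniform},\ y\sim\bar Q_v.\tag{5}$$

*Proof of Theorem 5.1.* Let the vertices be the $k\times k$ matrices over $\mathbb F_q$, adjacent when their difference has rank one. Graph distance is the rank of the difference, and $M=q^{k^2}$. Choose $\sigma^{-2}=2k\log q$, so that $\sigma^2\log M=k/2$.

Let $v$ be uniform and $v'=v+\xi\eta^{\intercal}$, where $\xi,\eta$ are independent uniform nonzero vectors. Let $\mu$ be the law of $(v,v',y)$ when $y\sim\bar Q_v$, and let $\nu$ be its law when $y\sim\bar Q_{v'}$. Since $(v,v')$ is exchangeable,

$$\mathrm{KL}(\mu\|\nu)=\tfrac12\,\mathbb E\,J(\bar Q_v,\bar Q_{v'})\le k\log q .$$

Put $r=\operatorname{rank}(y-v)$ and $r'=\operatorname{rank}(y-v')$, and define

$$g=2(k-r')\log q\cdot\mathbf 1\{r'=r+1\}.$$

Under $\mu$, the step is independent of $(v,y)$. The rank increases when $\xi$ is outside the column space of $y-v$ and $\eta$ is outside its row space. For $r<k$, this has probability at least $(1-1/q)^2$. Thus

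$$\mathbb E_\mu g\ge2(1-1/q)^2\,(k-1-\mathbb E_\mu r)\log q .$$

Under $\nu$, the step is independent of $(v',y)$. The event $r=r'-1$ requires $\xi$ and $\eta$ to lie in the column and row spaces of $y-v'$. Given $(v',y)$, this has probability at most $q^{-2(k-r')}$. Hence $\mathbb E_\nu e^g\le2$.

The variational inequality $\mathbb E_\mu g\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^g$ now yields $\mathbb E_\mu g\le(k+1)\log q$, so

$$\mathbb E_\mu r\ge k-1-\frac{k+1}{2(1-1/q)^2}.$$

For large $k$ and $q$, this is at least $(1-\varepsilon)k/2$. Apply (5). $\square$

*Proof of Theorem 5.2.* Take $\sigma=1$. There are arbitrarily large connected regular graphs of degree $\delta=102$ whose normalized second eigenvalue is at most $2\sqrt{101}/102<\frac14$ (Lubotzky et al., 1988).

In such a graph, a random edge crosses any cut with at least $\frac34$ of the probability that two independent uniform vertices do. Integrating over level sets extends this to absolute differences of real functions, and summing over outputs extends it to TV. Suppose distributions $\bar Q_v$ have TV distance at most $\frac12$ across every edge. Then $\mathbb E\,\mathrm{TV}(\bar Q_v,\bar Q_w)\le\frac23$ for independent uniform $v,w$.

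Let $\ell=\frac12\log_\delta M$. A ball of radius $\ell$ has at most $2\sqrt M$ vertices. For large $M$, a sample from $\bar Q_w$ therefore lies within distance $\ell$ of $v$ with probability at most $\frac1{12}$. Consequently,

$$\Pr\big[\mathrm{dist}_G(v,y)>\ell\big]\ge1-\tfrac23-\tfrac1{12}=\tfrac14,\qquad v\text{ uniform},\ y\sim\bar Q_v.\tag{6}$$

Part (a) follows from (5) and (6).

For (b), take $f_y(x)=-\mathrm{dist}(x,\mathcal X_y)$. The best score on $\mathcal X$ is zero, so fact 1 and (6) give mean regret at least $\sqrt\ell/4$.

For (c), any two score vectors at $\ell_\infty$ distance at most 1 occur at the ends of a unit segment for some affine 1-Lipschitz scores. The rule therefore maps them to distributions at TV distance at most $\frac12$. Let $\bar Q_v$ be its output on the vector $(-\mathrm{dist}_G(v,y))_y$. By (6), its mean regret on these vectors is at least $\ell/4$. $\square$

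*Proof of Proposition 5.3.* Write $M=2n$ and $\gamma=\Phi^{-1}(\frac3{4n})-\Phi^{-1}(\frac1{4n})$. Since $(\log\Phi)'(u)\le1+|u|$ for $u\le0$,

$$\gamma\ge\frac{\log3}{1+\sqrt{2\log(4n)}}.$$

Let $s=\sigma\gamma/2$ and $\mathcal X=\{0,s\}^n$. The model $P$ outputs $(i,x_i)$ for a uniform index $i$.

Let $e_i(x)$ be the probability that the kernel changes coordinate $i$. If $x'$ differs from $x$ only in that coordinate, then

$$Q_x(i,x_i)=\frac{1-e_i(x)}n,\qquad Q_{x'}(i,x_i)=\frac{e_i(x')}n.$$

If both $e_i(x)$ and $e_i(x')$ were at most $\frac14$, the images of these probabilities under $\Phi^{-1}$ would differ by at least $\gamma>s/\sigma$. The hypothesis forbids this. Each $e_i$ therefore has mean at least $\frac18$, and the mean energy is at least $ns^2/8\ge c\sigma^2M/\log M$. $\square$

## E PROOF OF COROLLARY 5.4

*Proof.* Apply Lemma A.1(i) to the model that outputs its own input, with $\kappa\sigma\sqrt{\log n}=\Delta/8$. Then

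$$\mathbb E_{z\sim K_x}\rho(x,z)\le\Delta/8,\qquad\|K_x-K_{x'}\|_1\le\rho(x,x')/\sigma.$$

Put $w_x(z)=K_x(z)\,(1-2\rho(x,z)/\Delta)_+$. This vector has total mass at least $\frac34$, and

$$\|w_x-w_{x'}\|_1\le(8\kappa\sqrt{\log n}+2)\,\rho(x,x')/\Delta .$$

We use correlated sampling (Kleinberg and Tardos, 2002). Draw independent uniform pairs $(z_j,u_j)\in\mathcal X\times[0,1]$, and assign $x$ to the first $z_j$ with $u_j<w_x(z_j)$. Each point is within $\Delta/2$ of its center, so clusters have diameter at most $\Delta$.

Two points can be separated only if the first pair accepted by either is not accepted by both. This has probability

$$\frac{\|w_x-w_{x'}\|_1}{\sum_z\max(w_x(z),w_{x'}(z))}\le\tfrac43\|w_x-w_{x'}\|_1,$$

which gives the stated bound. $\square$
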